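# Learning Non-degenerate Maximal k-order Decomposable Models in O(n² log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chow–Liu algorithm recovers a non-degenerate tree model on $n$ variables from $\mathcal O(\log n)$ samples in $\mathcal O(n^2\log n)$ time. We show that the same bounds hold for every fixed clique size $k$. We assume that the data come from a maximal $k$-order decomposable model whose conditional probabilities are bounded away from zero, and whose clique marginals satisfy two generic conditions with a fixed, known margin. The graph is otherwise arbitrary and may have unbounded degrees. A randomized algorithm then recovers it with any prescribed confidence, and its output is a maximum likelihood structure. The constant in the running time depends on $k$ and on the margins, and it is very large. If the first of the two conditions is dropped, any algorithm based on marginals of bounded order needs $\Omega(n^{\lfloor k/2\rfloor})$ of them. We also give a guarantee for random tables bounded away from zero, and an $\mathcal O(n^3\log n)$ algorithm for non-maximal models under a strong faithfulness condition.

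*Keywords:* decomposable models, bounded clique size, structure recovery, maximum likelihood, the Chow–Liu algorithm.

## 1. Introduction

A probabilistic model of a high dimensional domain should be learnable from few samples and in little time, and it should allow tractable inference. Tree models meet the three requirements thanks to the algorithm of Chow and Liu (1968) (**CL**). Given $N$ samples of $n$ variables, CL runs in $\mathcal O(n^2N)$ time and maximizes the likelihood. If the data come from a non-degenerate tree model, it finds that tree from $\mathcal O(\log n)$ samples.

**Maximal $k$-order decomposable graphs** (**MkDGs**) generalize trees from cliques of size 2 to cliques of size $k$, and they keep inference tractable. Pérez, Inza and Lozano (2016) sought to learn them at the cost of CL. Their fractal tree algorithms run in $\mathcal O(k^2n^2N)$ time and perform well on data sampled from MkDGs, but they are not guaranteed to find the generating graph or the optimum. This work asks whether quadratic cost is compatible with both guarantees, and gives explicit conditions under which it is.

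### 1.1. Related work

Maximizing the likelihood is NP-hard for $k>2$ (Srebro, 2003). Karger and Srebro (2001) approximate the optimum, and Dastjerdi and Cai (2026) optimize over structures that retain a designated subgraph. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2008) learn bounded tree-width models with guarantees in Kullback–Leibler divergence, under assumptions different from ours. The greedy algorithms of Malvestuto (1991) and of Szántai and Kovács (2011) attach one vertex at a time, as our grafting procedure does. In all these methods the exponent of $n$ grows with $k$.

Near-quadratic time is known for graphs of bounded degree under correlation decay (Bresler et al., 2013), and for Ising models of bounded degree (Bresler, 2015). For interactions of order $k$, sparse noisy parities suggest that $n^{\Omega(k)}$ time is needed in general (Klivans and Meka, 2017). This barrier has been avoided by observing dynamics (Gaitonde et al., 2024) and, in supervised learning, by perturbing the input distribution (Kalai et al., 2009; Chandrasekaran and Klivans, 2025). Lugosi et al. (2021) recover generic Gaussian models of small tree-width from covariance queries. Korhonen et al. (2024) prove that $n^{\Omega(k)}$ yes/no independence tests of bounded size can be necessary, even for decomposable graphs. Our algorithm escapes that bound by using the numerical values of the marginals.

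We know of no earlier algorithm that provably recovers discrete MkDG models of unbounded degree in near-quadratic time for every fixed $k$.

### 1.2. Contributions

We propose the **seed-and-graft** algorithm. It rests on two facts.

- One correct clique, a *seed*, is enough. The rest of the graph can be grafted onto it using at most $3n^2$ contingency tables (Theorem 5).
- A list of constant length that contains a seed can be computed in $\mathcal O(nN)$ time, however large the degrees are.

For positive, non-degenerate MkDG models, this gives exact recovery from $\mathcal O(\log n)$ samples in $\mathcal O(n^2\log n)$ time (Theorem 6). With $\mathcal O(\log n)$ samples the recovered graph also maximizes the likelihood (Theorem 7).

Section 2 gives the background and the assumptions. Section 3 presents the two procedures, and Section 4 combines them. Section 5 treats non-maximal graphs. Section 6 studies random tables and gives a lower bound. Section 7 concludes, and all the proofs are in Appendix A.

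## 2. Background

Let $V=\{1,\dots,n\}$ and $3\le k\le n$. Each variable $X_v$ has finitely many states, two of which are labelled 0 and 1, and $Y_v$ is the indicator of $X_v=1$. The data set $\mathcal D$ consists of $N$ independent samples from $p$. Hats denote empirical quantities, which are set to 0 when undefined. We write $S+v$ and $S-v$ for adding and removing a vertex, and $\mathbf 1_S$ for the all-ones configuration of $X_S$. Logarithms are natural and arithmetic operations have unit cost.

### 2.1. Decomposable graphs

The facts recalled here are standard (Lauritzen, 1996; Malvestuto, 1991). A *clique* is a maximal complete set. A **kDG** is a decomposable (chordal) graph whose cliques have at most $k$ vertices.

An **MkDG** is built from a complete graph on $k$ vertices by repeatedly joining a new vertex to a *facet*, that is, to a $(k-1)$-subset of an existing clique. In such a construction order, $\mathrm{pa}(v)$ denotes the set of earlier neighbors of $v$. An MkDG has $n-k+1$ cliques, and any two non-adjacent vertices are separated by a facet.

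**Definition 1.** *A **clique–separator tree** of a kDG is a tree $\mathcal T$ whose nodes are vertex sets, such that:*

- *every clique appears once and has at most $2^k$ neighbors;*
- *every edge joins a clique to one of its proper subsets;*
- *the nodes containing any given vertex form a subtree.*

To obtain one, root a junction tree, and insert a single node $S$ between a clique $C$ and all its children that meet $C$ in $S$. For an MkDG we always use the tree formed by the cliques and all their facets, joined by inclusion.

The components of $\mathcal T-Q$ are the **branches** at the node $Q$. All the nodes containing a vertex $w\notin Q$ are in one branch, and we say that $w$ *lies in* it. The set $Q$ separates vertices that lie in different branches. In an MkDG, each branch at a facet $S$ starts with a clique $S+a$, and we call $a$ the **apex** of the branch.

### 2.2. Decomposable models

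We say that $p$ is a *model on* $G$ if separation in $G$ implies conditional independence under $p$.

**Definition 2.** *For disjoint sets $T$ and $R$, the **interaction** of $T$ given $x_R$ is*
$$J(T\mid x_R)=\sum_{y\in\{0,1\}^T}(-1)^{\sum_u y_u}\log p(y,x_R).$$
*We write $J(T)$ if $R=\emptyset$. The **strength** of a pair is $\Delta(a,b\mid R)=\max_{x_R\in\{0,1\}^R}|J(\{a,b\}\mid x_R)|$.*

Thus $\Delta$ is the largest absolute conditional log odds ratio.

**Definition 3.** *Let $\delta\in(0,1/2]$ and $\tau,\mu\in(0,1]$. The model is **$\delta$-positive** if $p(x_T)\ge\delta^{|T|}$ for all $T$ and $x_T$. A clique $C$ is:*

- ***$\tau$-discriminating** if $|p(X_v=1\mid x_P)-p(X_v=1\mid x'_P)|\ge\tau$ for all $v\in C$, $P\subseteq C-v$ and $x_P\ne x'_P$;*
- ***$\tau$-non-degenerate** if it is $\tau$-discriminating and $|J(C)|\ge\tau$;*
- ***$\mu$-active** if every 3-subset $T\subseteq C$ has some $x\in\{0,1\}^{C\setminus T}$ with $|J(T\mid x)|\ge\mu$.*

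Positivity holds whenever all the entries $p(x_v\mid x_{\mathrm{pa}(v)})$ are at least $\delta$. It implies that each variable has at most $1/\delta$ states. For $|C|=k$, the number $J(C)$ is a signed sum of the $2^{k-3}$ numbers $J(T\mid x)$. Hence a $\tau$-non-degenerate clique is $2^{3-k}\tau$-active.

Non-degeneracy concerns one clique marginal at a time, and almost every marginal satisfies it for some $\tau>0$. For an edge of a binary tree, both of its conditions just ask that the two variables be dependent. Some condition on interactions is needed, because a model on a 4-cycle is a model on two different M3DGs.

The margins need not shrink with $n$. Color any MkDG properly with $k$ colors, and give every clique the same generic marginal, indexed by the colors. These marginals are compatible, and $\delta$ and $\tau$ depend on neither $n$ nor the graph.

### 2.3. The learning problems

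**Problem 1.** *Given $\mathcal D$, find a kDG of maximum likelihood.*

**Problem 2.** *Given $\mathcal D$ sampled from a model on an unknown graph $G$, find $G$.*

Problem 1 always has an MkDG among its solutions (Malvestuto, 1991). Problem 2 needs $\Omega(\log n)$ samples even for the colored models above, since there are $n^{\Omega(n)}$ MkDGs and $\mathcal D$ has $\mathcal O(nN)$ bits.

The algorithms receive $k$, the margins and a failure probability $\eta$. Unless stated otherwise, $\mathcal O(\cdot)$ hides constants that depend only on $k,\delta,\tau$ and $\eta$.

## 3. A seed-and-graft strategy

We use the following constants, none of which depends on $n$:
$$t=\lceil 784/(\tau\delta)^2\rceil,\qquad \varepsilon=1/t,\qquad r=\lceil\delta^{-2k}\log t\rceil,\qquad M=2(t+1)\,t^{\lfloor\delta^{-k}\rfloor},$$
$$L=8\,k!\,((M+1)r+1)^k+3,\qquad \Gamma=(M+2)^L,\qquad B=6k\Gamma .$$
Let $c(u,w)$ be the covariance of $Y_u$ and $Y_w$.

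**Definition 4.** *The data set is **accurate** if it estimates:*

- *every $\Delta(a,b\mid R)$ with $|R|\le k-1$ within $e:=\mu/10$;*
- *every $J(T\mid x_R)$ and every $p(X_v=1\mid x_R)$ with $|T|,|R|\le k$ within $\tau/10$;*
- *every $c(u,w)$ within $\varepsilon$;*
- *the probability of every event $Y_u\neq g(Y_{w_1}+\dots+Y_{w_t})$, with $g:\{0,\dots,t\}\to\{0,1\}$, within $\varepsilon$.*

Accuracy covers all choices of vertices, so the algorithms may reuse the data adaptively.

### 3.1. Grafting from a seed

Given a known facet $S$, we want the apexes of its branches. We say that $w$ **shields** $a$ at $S$ if $\hat\Delta(a,s\mid S-s+w)\le e$ for some $s\in S$. An apex shields every other vertex of its branch, and nothing shields an apex. One pass through the candidates therefore finds an apex.

**Algorithm 1.** *(Graft)*
**Input:** $\mathcal D$ and a set $C_0$ of $k$ vertices.
**Output:** A set of cliques.

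1. Record $C_0$, mark its vertices as placed, and queue $(C_0,S)$ for each facet $S$ of $C_0$.
2. While the queue is not empty, extract a pair $(C,S)$ and perform steps 3 and 4.
3. Let $W$ be the set of unplaced $w$ with $\hat\Delta(w,s\mid C-s)\ge4e$ for all $s\in S$.
4. While $W\neq\emptyset$:
   - (a) Take any $a\in W$. Go once through $W$, setting $a:=w$ whenever the current $w\ne a$ shields $a$.
   - (b) Place $a$, record $S+a$, and queue $(S+a,S')$ for each of its facets $S'\neq S$.
   - (c) Delete from $W$ the vertex $a$ and every vertex that it shields.
5. Return the recorded sets.

**Theorem 5.** *Algorithm 1 computes at most $3n^2$ tables on $k+1$ variables, and runs in $\mathcal O(kn^2(N+2^k))$ time with an absolute constant. Let $p$ be a $\delta$-positive model on an MkDG $G$ whose cliques are $\mu$-active. If $\mathcal D$ is accurate and $C_0$ is a clique of $G$, the algorithm returns the cliques of $G$.*

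### 3.2. Searching for a seed

The obstacle to finding a clique around a vertex $v$ is a set $P$ of high degree neighbors. Through $P$, a large part of the graph may be correlated with $v$, and more strongly than the vertices of $P$ themselves.

We use this crowd to identify $P$. Among many vertices attached to $P$, some have almost the same conditional mean given $X_P$. Their average is an almost noiseless copy of that mean, and a greedy regression finds an equally good average. If the clique is discriminating, the average determines $X_P$, so the vertices of $P$ can be recognized as functions of it. After conditioning on $X_P$, only boundedly many vertices depend noticeably on $v$. Appendix A shows that this situation occurs at a constant fraction of the vertices of every large MkDG.

**Algorithm 2.** *(Seeds)*
**Input:** $\mathcal D$ and a vertex $v$.
**Output:** A list of vertex sets.

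1. Generate all the sequences $w_1,\dots,w_t$, with repetitions allowed, in which each $w_{j+1}$ is among the $B+1$ vertices $w$ with the largest score
$$j\,\hat c(v,w)-\sum_{i\le j}\hat c(w_i,w).$$
2. For each sequence and each $g:\{0,\dots,t\}\to\{0,1\}$, add to a set $\mathcal L$ one vertex $u$ that minimizes the empirical frequency of $Y_u\ne g(\sum_iY_{w_i})$.
3. For each $P\subseteq\mathcal L-v$ with $|P|\le k-1$, let $W_P$ consist of the $B$ vertices $w\notin P+v$ with the largest value of
$$|\hat p(X_v=1\mid\mathbf 1_P,X_w=1)-\hat p(X_v=1\mid\mathbf 1_P,X_w=0)|.$$
4. Return every set of at most $k$ vertices contained in some $(P+v)\cup W_P$.

Ties are broken arbitrarily, and all the vertices are taken when there are too few. The list has length $\mathcal O(1)$ and is computed in $\mathcal O(nN)$ time.

## 4. The seed-and-graft algorithm

Most of the listed sets are not cliques. We graft from all of them, and use the facets so obtained to discard the false seeds.

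**Algorithm 3.** *(Seed-and-graft)*
**Input:** $\mathcal D$.
**Output:** A graph.

1. If $n\le B$, take all the $k$-sets as seeds. Otherwise, run Algorithm 2 at $\lceil 2B\log(3/\eta)\rceil$ independent uniform vertices, and take the listed $k$-sets as seeds.
2. Run Algorithm 1 from each seed. Let $\mathcal S$ be the set of facets of all the sets returned.
3. Find a seed $C$ with $|\hat J(C\mid\mathbf 1_{S\setminus C})|\ge\tau/2$ for all $S\in\mathcal S$, and return the graph grafted from it. If there is none, report failure.

**Theorem 6.** *Let $p$ be a $\delta$-positive model on an MkDG $G$ whose cliques are $\tau$-non-degenerate, and set $\mu=2^{3-k}\tau$. There is $N_0=\mathrm{poly}(\delta^{-k},1/\tau)\log(n/\eta)$ such that, given $N\ge N_0$ samples, Algorithm 3 returns $G$ with probability at least $1-\eta$ in $\mathcal O(n^2N)$ time. Using only $N_0$ of the samples, the time is $\mathcal O(n^2\log n)$.*

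The likelihood is a sum of order $n$ estimated entropies, so its estimation error may grow with $n$. Nevertheless, logarithmically many samples make $G$ the optimum, because a competitor loses a fixed amount for each clique that it misses.

**Theorem 7.** *Let $p$ be a $\delta$-positive model on an MkDG $G$ with $|J(C)|\ge\tau$ for every clique. There is $N_1=\mathcal O(\log n)$ such that, for each $N\ge N_1$, with probability at least $1-\eta$, $G$ is the only MkDG of maximum likelihood.*

Hence, under the assumptions of Theorem 6 and for $N\ge\max(N_0,N_1)$, Algorithm 3 solves Problems 1 and 2 with probability at least $1-2\eta$.

### 4.1. Computational complexity

Step 1 costs $\mathcal O(nN)$ and yields $\mathcal O(1)$ seeds. Step 2 costs $\mathcal O(n^2N)$. Step 3 costs $\mathcal O(nN)$, since $|\mathcal S|=\mathcal O(n)$.

One run of Algorithm 1 is within the complexity bound of the fractal tree algorithms when $N\ge2^k$. The number of seeds, however, depends on $B$, which is at least triply exponential in $k$. Theorem 6 is a statement about the exponent of $n$, and Algorithm 2 is not practical with these constants.

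## 5. A pruning algorithm for non-maximal graphs

In a general kDG, adjacent cliques may differ in several vertices, so one seed is not enough. Instead, we repeatedly remove a *simplicial* vertex, which is a vertex whose neighbors form a complete set. Recursive removal is also the basis of the algorithm of Mokhtarian et al. (2020), which is given the Markov boundaries.

Let $U$ be the set of remaining vertices, $a\in U$, and $Z\subseteq U-a$ with $|Z|\le k-1$. The pair $(a,Z)$ is **accepted** if:

- $\hat\Delta(a,w\mid Z)<\tau/2$ for all $w\in U\setminus(Z+a)$;
- $\hat\Delta(b,b'\mid Z+a-b-b')\ge\tau/2$ for all distinct $b,b'\in Z+a$.

**Algorithm 4.** *(Seed-and-prune)*
**Input:** $\mathcal D$.
**Output:** A graph.

Start with $U=V$ and repeat the following steps, using only the variables in $U$, until $U$ is empty.

1. If $|U|\le B$, test all the pairs $(a,Z)$ and go to step 4.
2. Run Algorithm 2 at every $v\in U$. For each listed $C$, each $S\subsetneq C$ and each $u\in C\setminus S$, explore the component $K$ of $u$ in the graph on $U\setminus S$ whose edges are the pairs with $\hat\Delta(\cdot,\cdot\mid S)\ge\tau/2$. Abandon the exploration if it finds more than $B$ vertices.
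3. For each completed exploration, test all the pairs with $a\in K$ and $Z\subseteq K\cup S$.
4. Take an accepted pair, join $a$ to $Z$ in the output, and delete $a$ from $U$. If there is none, report failure.

**Theorem 8.** *Let $p$ be a $\delta$-positive model on a kDG $G$ whose cliques are $\tau$-discriminating. Suppose that $\Delta(a,b\mid R)\ge\tau$ for every edge $\{a,b\}$ and every $R\subseteq V-a-b$ with $|R|\le k-1$. Then Algorithm 4 returns $G$ with probability at least $1-\eta$, from $\mathcal O(\log n)$ samples and in $\mathcal O(n^3\log n)$ time.*

## 6. Artificial domains

### 6.1. Domains with random tables

Pérez et al. (2016) evaluate their algorithms on MkDGs with random parameters. In such domains the worst margin shrinks with $n$. Algorithm 3 tolerates this, because only the seed has to be non-degenerate. The next result requires the table entries to be bounded away from 0 and 1, which their Dirichlet distribution does not ensure.

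**Theorem 9.** *Let $G$ be any MkDG with binary variables. In a construction order, let the entries $p(X_v=1\mid x_{\mathrm{pa}(v)})$ be independent, with densities at most $1/\sigma$ supported on $[\delta,1-\delta]$. Put $m=\max(1,2^{k-4})$. For suitable $\tau$ and $\mu$, Algorithm 3 returns $G$ with probability at least $1-\eta$ from $N=\mathcal O(n^{2/m}\log n)$ samples in $\mathcal O(n^2N)$ time. The constants depend only on $k,\delta,\sigma$ and $\eta$.*

The exponent $2+2/m$ of the running time tends to 2 as $k$ grows.

### 6.2. Domains without discriminating cliques

Algorithm 3 sees the distribution only through $\mathcal O(n^2)$ marginals of bounded order. Without the discriminating condition this is impossible for $k\ge6$, even with exact marginals.

**Theorem 10.** *Let $n\ge k+1$. Consider a randomized algorithm that adaptively queries exact marginals on at most $q$ variables. Suppose that it recovers $G$ with probability at least $2/3$ from every binary $\frac14$-positive model on an MkDG $G$ whose cliques satisfy $|J(C)|\ge\frac12$. Then it makes at least $2^{-k-1}(n/q)^{\lfloor k/2\rfloor}$ queries in the worst case.*

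Theorem 5 applies to these models, so all their difficulty lies in finding the first clique.

## 7. Conclusions

For every fixed $k$, positive and non-degenerate MkDG models can be learned exactly, and their maximum likelihood structure found, with the same dependence on $n$ as the Chow–Liu algorithm. The search over $k$-sets is needed only for one clique, and a local condition on the clique marginals makes that search linear in $n$.

The guarantees require the data to come from the model. It remains open whether the number of seeds can be made singly exponential in $k$, and whether non-maximal graphs can also be learned in near-quadratic time.

## Appendix A: Theoretical results

We prove, in this order: i) the basic estimates, ii) the correctness of grafting, iii) the existence of suitable regions in every large kDG, iv) the correctness of the seed search, and v) Theorems 6–10.

### A.1. Estimates and interactions

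**Lemma 11.** *If $p$ is $\delta$-positive, then $\mathrm{poly}(\delta^{-k},1/\tau)\,\mu^{-2}\log(n/\eta)$ samples are accurate with probability at least $1-\eta/3$.*

*Proof.* There are at most $(1+n/\delta)^{2k}$ cells on at most $2k$ variables, each of probability at least $\delta^{2k}$. Estimate them all within $\mu\tau2^{-k}\delta^{2k}/100$. The relative errors are then at most $\mu\tau2^{-k}/100$, which gives the first two items of Definition 4. For the other two, estimate within $\varepsilon/3$ the first and second moments of the $Y_u$ and the at most $(2n)^{t+1}$ listed events. Hoeffding's inequality and a union bound give the claim. □

**Lemma 12.** *Let $p$ be a positive model on a kDG $G$.*

*i) If $a,b\in T$ are separated by $(T\cup R)-a-b$, then $J(T\mid x_R)=0$.*

*ii) If $a$ and $w$ lie in different branches at a node $Q$, and $s\in Q$, then $\Delta(a,s\mid Q-s+w)=\Delta(a,s\mid Q-s)$.*

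*iii) If $C$ is a clique and $Z\cap C=\emptyset$, then $J(C\mid x_Z)=J(C)$.*

*iv) If $G$ is an MkDG, $C$ is a $\mu$-active clique, $a,b\in C$ and $w\notin C$, then $\Delta(a,b\mid C-a-b)$ and $\Delta(a,b\mid C-a-b+w)$ are at least $\mu/2$.*

*Proof.* The alternating sum over $T$ cancels every term that omits a variable of $T$.

i) By conditional independence, $\log p(x_{T\cup R})$ is the sum of a term without $x_a$ and a term without $x_b$.

ii) We have $\log p(x_Q,x_a,x_w)=\log p(x_Q,x_a)+\log p(x_w\mid x_Q)$, and the last term omits $x_a$.

iii) The function $\log p(x_Z\mid x_C)$ is a sum of one term for each branch at $C$. Each term depends on $x_C$ only through the first node of its branch, which is a proper subset of $C$.

iv) For $s\in C-a-b$ we have
$$J(\{a,b,s\}\mid x)=J(\{a,b\}\mid x,X_s=0)-J(\{a,b\}\mid x,X_s=1).\tag{1}$$
This gives the first bound. Now let the branch of $w$ start with the facet $C-s$. Including $X_w$ adds the term $\log p(x_w\mid x_{C-s})$. If $s\in\{a,b\}$, this term does not change the interaction of $\{a,b\}$. Otherwise it does not change that of $\{a,b,s\}$, and (1) applies with $x_w$ added to the condition. □

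### A.2. Grafting

*Proof of Theorem 5.* At most $n$ sets are recorded. Each accounts for at most $n$ tables in step 3, shared by its facets, and at most $n$ tables in each of steps 4(a) and 4(c). A table and its required strengths are computed in $\mathcal O(k(N+2^k))$ time.

For correctness, root $\mathcal T$ at $C_0$. We show by induction that processing $(C,S)$ records exactly the cliques that are children of $S$. When this pair is extracted, no clique below $S$ has been recorded. Hence all the vertices lying in branches below $S$ are unplaced.

Suppose that $w\notin C$ does not lie below $S$. Its branch at $C$ starts with a facet $C-s$, where $s\in S$. By Lemma 12(i), $\Delta(w,s\mid C-s)=0$, so $w\notin W$.

If $w$ lies below $S$, Lemma 12(ii) gives $\Delta(w,s\mid C-s)=\Delta(w,s\mid S-s)$ for all $s\in S$. For an apex these values are at least $5e$ by Lemma 12(iv), so $W$ contains all the apexes below $S$. For every $w\in W$ they are at least $3e$. Three facts follow.

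- There is no shielding between vertices of $W$ in different branches at $S$. By Lemma 12(ii) the relevant strengths are at least $3e$, so their estimates exceed $e$.
- An apex is never shielded, by Lemma 12(iv).
- An apex $a$ shields every other vertex $w$ of its branch. Indeed, the branch of $w$ at $S+a$ starts with a facet $S-s+a$, so $\Delta(w,s\mid S-s+a)=0$.

Thus the current vertex in step 4(a) stays in one branch. It becomes the apex when the pass reaches the apex, if not before, and it does not change afterwards. Step 4(c) deletes exactly the candidates of that branch. Therefore every child of $S$ is recorded once. □

### A.3. Pieces and flowers

We cut $\mathcal T$ into small parts with few attachments, in the spirit of the protrusions of Bodlaender et al. (2016).

**Lemma 13.** *The edges of a tree with at least $\Gamma$ edges can be partitioned into subtrees, called **pieces**, with between $\Gamma$ and $3\Gamma$ edges each. Call a node a **boundary** node if it belongs to several pieces. At least half of the pieces have at most three boundary nodes. If there are several pieces, some piece has exactly one.*

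*Proof.* Root the tree and take a deepest node with at least $\Gamma$ edges below it. Each child subtree, with its connecting edge, has at most $\Gamma$ edges. Some of them together have between $\Gamma$ and $2\Gamma$ edges. Remove these as a piece and repeat. Add the final remainder, which has fewer than $\Gamma$ edges, to the last piece.

Suppose there are $\alpha$ pieces and $\beta$ boundary nodes. Their incidence graph is a tree in which the boundary nodes have degree at least 2. Hence $2\beta\le\alpha+\beta-1$, and there are fewer than $2\alpha$ incidences. So fewer than half of the pieces have four or more boundary nodes. If $\alpha\ge2$, a leaf of the incidence tree is a piece with one boundary node. □

**Definition 14.** *Let $\Pi$ be a piece of $\mathcal T$ and let $A$ be the union of its nodes, so that $|A|\le B$. A **flower** in $\Pi$ consists of cliques $C_1,\dots,C_M$ whose pairwise intersections all equal one set $P$, and vertices $v_i\in C_i\setminus P$, such that:*

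*(F1) every node of $\mathcal T$ containing $v_i$ is a non-boundary node of $\Pi$;*

*(F2) if $w\notin A$, or $w=v_j$ with $j\ne i$, then every $\delta$-positive model on $G$ satisfies*
$$|p(X_{v_i}=1\mid x_P,x_w)-p(X_{v_i}=1\mid x_P)|\le\varepsilon\quad\text{for all }x_P,x_w.$$

Flowers depend on the graph and the constants, but not on $p$. By (F1), flowers in different pieces have different vertices $v_i$.

**Proposition 15.** *Every piece with at most three boundary nodes contains a flower.*

*Proof. Case 1: some node $S$ has degree at least $M+3$ in $\Pi$.* Since $M>2^k$, the node $S$ is not a clique. At least $M$ components of $\Pi-S$ have no boundary node, so they are entire branches of $\mathcal T$ at $S$. Let $C_1,\dots,C_M$ be their first cliques, let $P=S$, and choose $v_i\in C_i\setminus S$. Then (F1) holds. Each $w$ in (F2) is separated from $v_i$ by $S$, so the difference in (F2) is zero.

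*Case 2: all the degrees in $\Pi$ are at most $M+2$.* As $\Pi$ has at least $(M+2)^L$ edges, it contains a path with $L$ nodes. Project each node of $\mathcal T$ to the nearest node of this path, and mark the projections of the boundary nodes of $\Pi$. Every node outside $\Pi$ projects to a marked node, because the route to it leaves $\Pi$ at a boundary node.

Some unmarked stretch of the path has at least $(L-3)/4$ nodes, and hence at least $k!\,((M+1)r+1)^k$ cliques. The sunflower lemma (Erdős and Rado, 1960) states that any family of more than $k!(s-1)^k$ sets of size $k$ contains $s$ sets with equal pairwise intersections. So the stretch contains cliques $Q_0,\dots,Q_{(M+1)r}$, in path order, whose pairwise intersections equal one set $P$. Put $C_i=Q_{ir}$ and choose $v_i\in C_i\setminus P$.

The nodes containing $v_i$ form a subtree that avoids $Q_0$ and $Q_{(M+1)r}$. They therefore project into the stretch, which proves (F1).

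Let $w$ be as in (F2). It belongs to another $C_j$ or to a node outside $\Pi$. The route from that node to $C_i$ passes through $Q_{ir-r},\dots,Q_{ir}$ or through $Q_{ir+r},\dots,Q_{ir}$. Given $X_P=x_P$, the variable $X_w$ followed by the configurations of these cliques is a Markov chain.

Consecutive cliques of the chain are disjoint outside $P$. So each of the $r$ transitions between them gives probability at least $\delta^{2k}$ to every configuration that agrees with $x_P$. By Doeblin's coupling argument, each transition multiplies total variation distances by at most $1-\delta^{2k}$. Hence $p(X_{v_i}=1\mid x_P,x_w)$ varies with $x_w$ by at most $(1-\delta^{2k})^r\le\varepsilon$. Averaging over $x_w$ gives (F2). □

### A.4. The seed search

The second part of the next proof adapts the greedy approximation argument of Jones (1992) and Barron (1993).

**Proposition 16.** *Let $p$ be a $\delta$-positive model on a kDG, and let $\mathcal D$ be accurate. In a flower, let $I$ be a set of at least $M/2$ indices whose cliques are $\tau$-discriminating. Then, for some $i\in I$, Algorithm 2 run at $v_i$ lists $C_i$.*

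*Proof. Choice of the vertex.* Write $f_w(x_P)=p(X_w=1\mid x_P)$. There are at most $\lfloor\delta^{-k}\rfloor$ configurations $x_P$. Divide $[0,1]$ into $t$ intervals of length $\varepsilon$. By the choice of $M$, there are $t+1$ indices in $I$ whose functions $f_{v_i}$ lie in a common interval at each configuration. Call their vertices $v,u_1,\dots,u_t$, and let $C$ be the clique of $v$. Put $E=A\setminus\{u_1,\dots,u_t\}$. Then $C\subseteq E$ and $|E|\le B$.

We work in $L^2(p)$, with $\bar Y_w=Y_w-\mathbb EY_w$ and $F=f_v(X_P)-\mathbb EY_v$. By (F2),
$$|c(v,w)-\langle F,\bar Y_w\rangle|=|\mathbb E[(Y_v-f_v(X_P))Y_w]|\le\varepsilon\qquad(w\notin E).\tag{2}$$
The variables $Y_{u_i}-f_{u_i}(X_P)$ have mean zero and variance at most $1/4$. By (F2), their covariances are at most $\varepsilon$. Since also $|f_{u_i}-f_v|\le\varepsilon$,
$$\Big\|F-\frac1t\sum_i\bar Y_{u_i}\Big\|\le\sqrt{\frac1{4t}+\varepsilon}+\varepsilon\le\frac2{\sqrt t}.\tag{3}$$

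*Step 1 approximates $F$.* The $B+1$ best vertices include one that has the best score among the vertices outside $E$. Follow a sequence that always makes this choice, and put $\xi_j=\sum_{i\le j}(F-\bar Y_{w_i})$.

By (2) and accuracy, the score of any $w\notin E$ differs from $\langle\xi_j,\bar Y_w\rangle$ by at most $3j\varepsilon\le3$. The score of $w_{j+1}$ is at least the average score of $u_1,\dots,u_t$. With (3), this gives
$$\langle\xi_j,F-\bar Y_{w_{j+1}}\rangle\le\frac{2\|\xi_j\|}{\sqrt t}+6 .$$
As $\|F-\bar Y_w\|\le1$, we obtain $\|\xi_{j+1}\|^2\le\|\xi_j\|^2+4\|\xi_j\|/\sqrt t+13$. By induction, $\|\xi_j\|^2\le49j$ for all $j\le t$.

*Step 2 finds $P$.* By Chebyshev's inequality, $|\xi_t|/t<\tau/2$ except with probability at most $196/(t\tau^2)\le\delta^2/4$. Now $\xi_t/t$ equals $f_v(X_P)-\frac1t\sum_iY_{w_i}$ plus a constant. The values of $f_v$ at distinct configurations are at least $\tau$ apart. So, outside the exceptional event, $X_P$ is a fixed function of $\sum_iY_{w_i}$.

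For each $u\in P$ there is thus a function $g$ with $\Pr[Y_u\ne g(\sum_iY_{w_i})]\le\delta^2/4$. For $u'\neq u$, positivity gives $\Pr[Y_u\ne Y_{u'}]\ge2\delta^2$. Hence $Y_{u'}$ disagrees with $g(\sum_iY_{w_i})$ with probability at least $7\delta^2/4$. By accuracy, step 2 selects $u$. Therefore $P\subseteq\mathcal L$.

*Step 3 finds the rest of $C$.* Consider this set $P$. For $w\in C\setminus(P+v)$ the ranked quantity is at least $4\tau/5$, because $C$ is discriminating. For $w\notin E$ it is at most $2\varepsilon+\tau/5<4\tau/5$, by (F2). Since $|E|\le B$, it follows that $C\subseteq(P+v)\cup W_P$. □

### A.5. Recovery

**Proposition 17.** *Let $p$ be a $\delta$-positive model on an MkDG $G$ whose cliques are $\mu$-active, and let $\mathcal D$ be accurate. If some seed is a clique with $|J(C)|\ge\tau$, then Algorithm 3 returns $G$.*

*Proof.* That seed passes step 3 by Lemma 12(iii). By Theorem 5, the graph grafted from it is $G$, so $\mathcal S$ contains every facet of $G$.

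A seed $C'$ that is not a clique contains two non-adjacent vertices. They are separated by some facet $S$ of $G$. Lemma 12(i) gives $J(C'\mid\mathbf 1_{S\setminus C'})=0$, so $C'$ fails step 3. The selected seed is therefore a clique, and Theorem 5 applies to it. □

*Proof of Theorem 6.* By Lemma 11, the data are accurate except with probability $\eta/3$. Assume that they are. If $n\le B$, apply Proposition 17.

Otherwise $\mathcal T$ has $k(n-k+1)\ge n$ edges, and hence at least $n/(3\Gamma)$ pieces. By Lemma 13 and Proposition 15, at least $n/B$ different pieces contain a flower. By Proposition 16 and (F1), there are at least $n/B$ vertices at which Algorithm 2 lists a non-degenerate clique.

Step 1 misses any given set of at least $n/(2B)$ vertices with probability at most $\eta/3$. Proposition 17 completes the proof, and the time was bounded in Section 4.1. □

### A.6. Maximum likelihood

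*Proof of Theorem 7.* We first bound one mutual information. Let $C$ be a clique of $G$, let $a,b\in C$ and $|Z|\le k-1$, and put $R=(C\cup Z)-a-b$. We claim that
$$I(X_a;X_b\mid X_R)\ge\gamma:=(\tau\delta^{2k}2^{-k-1})^2.\tag{4}$$
Let $\zeta$ be the total variation distance between $p(x_{C\cup Z})$ and $p(x_a,x_R)\,p(x_b\mid x_R)$. The interaction of $C$ given $\mathbf 1_{Z\setminus C}$ is $J(C)$ under the first law, by Lemma 12(iii), and zero under the second. If $\zeta\le\delta^{2k}/2$, the logarithms of corresponding cells differ by at most $2\zeta\delta^{-2k}$, so $\tau\le2^{k+1}\zeta\delta^{-2k}$. Thus $\zeta\ge\sqrt\gamma$ whether or not $\zeta\le\delta^{2k}/2$. Pinsker's inequality gives (4).

Let $G'\neq G$ be an MkDG, and let $D\ge1$ be the number of cliques of $G$ that it misses. Order the vertices by a construction order of $G'$, with parent sets $\mathrm{pa}(v)$. Define
$$H_{G'}=\sum_vH(X_v\mid X_{\mathrm{pa}(v)}),\qquad\kappa=H_{G'}-H_G=H_{G'}-H(X_V).$$
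The maximized log likelihood of $G'$ is $-N\hat H_{G'}$. Put $\ell=\log(1/\delta)$, which bounds the entropy of one variable. For every $\Lambda\subseteq V$, the chain rule gives
$$\sum_{v\notin\Lambda}I(X_v;X_{<v},X_\Lambda\mid X_{\mathrm{pa}(v)})\le H_{G'}-H(X_V\mid X_\Lambda)\le\kappa+\ell|\Lambda|.\tag{5}$$

Start with $\Lambda_0=\emptyset$. Obtain $\Lambda_{j+1}$ from $\Lambda_j$ by adding, for each missed clique $C\not\subseteq\Lambda_j$, the last vertex $v$ of $C\setminus\Lambda_j$. Every vertex of $C-v$ precedes $v$ or belongs to $\Lambda_j$. Moreover, some $a\in C-v$ is not in $\mathrm{pa}(v)$, since otherwise $C$ would be a clique of $G'$. By (4) and the chain rule, the term of $v$ in (5), with $\Lambda=\Lambda_j$, is at least $\gamma$.

Hence $\gamma|\Lambda_{j+1}\setminus\Lambda_j|\le\kappa+\ell|\Lambda_j|$, and so
$$\kappa+\ell|\Lambda_{j+1}|\le(1+\ell/\gamma)(\kappa+\ell|\Lambda_j|).$$
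The set $\Lambda_k$ contains all the missed cliques. These have distinct last vertices in a construction order of $G$, so $|\Lambda_k|\ge D$. Therefore $\kappa\ge\gamma'D$, where $\gamma'=\ell(1+\ell/\gamma)^{-k}$.

Finally, summing over the cliques $C$ and the facets $S$ of $G'$,
$$H_{G'}=\sum_C\Big(H(X_C)-\sum_{S\subset C}H(X_S)\Big)+\sum_SH(X_S).$$
The same formula holds for $G$ and for the empirical entropies. Shared cliques and facets cancel in the difference, which leaves at most $2D(2k+1)$ terms.

With $\mathcal O(\log n)$ samples, all the entropies of at most $k$ variables are estimated within $\gamma'/(8k+4)$ with probability at least $1-\eta$, as in Lemma 11. On that event $\hat H_{G'}-\hat H_G\ge\gamma'D/2>0$, simultaneously for every $G'\ne G$. □

### A.7. Non-maximal graphs

*Proof of Theorem 8.* Take $\mu=\tau$ and assume that the data are accurate. Removing a simplicial vertex leaves a model on the induced subgraph, and the hypotheses are inherited. So it suffices to analyze one round.

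*A pair $(a,Z)$ is accepted if and only if $a$ is simplicial in $G[U]$ with neighbor set $Z$.* Such a pair is accepted, by Lemma 12(i) and the hypothesis on edges. Conversely, the first test forces all the neighbors of $a$ into $Z$. A non-neighbor $z\in Z$ would be separated from $a$ by $Z-z$, and would fail the second test. Thus $Z$ is the neighbor set of $a$.

Suppose that $b,b'\in Z$ are not adjacent. A shortest path between them that avoids $Z+a-b-b'$ would form, with $a$, a chordless cycle of length at least four. So no such path exists, and the second test fails. Hence $Z$ is complete.

*Some pair is accepted.* By Dirac (1961), a non-complete decomposable graph has two non-adjacent simplicial vertices. This settles the case $|U|\le B$.

Otherwise a clique–separator tree of $G[U]$ has several pieces, and some piece $\Pi$ has exactly one boundary node. By Propositions 15 and 16, step 2 lists a clique $C$ that is a non-boundary node of $\Pi$. Let $S$ be the neighbor of $C$ in the direction of the boundary node, and let $u\in C\setminus S$. The branch at $S$ that contains $C$ is inside $\Pi$. Hence the component $K$ of $u$ in $G[U]-S$ has at most $B$ vertices.

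The exploration finds exactly $K$, by Lemma 12(i) and the hypothesis on edges. Since $S$ is complete, Dirac's result gives a vertex of $K$ that is simplicial in $G[K\cup S]$. It has no other neighbors in $U$, so step 3 accepts its pair.

There are $n$ rounds, each of cost $\mathcal O(n^2N)$, and Lemma 11 bounds $N$. □

### A.8. Artificial domains

*Proof of Theorem 9.* The model is always $\delta$-positive. We use one observation repeatedly. Suppose that $\theta\in(0,1)$ has density at most $\lambda$, and that $\phi$ is one of $\pm\log\theta$, $\pm\log(1-\theta)$ and $\pm\operatorname{logit}\theta$, plus a constant. Then $\phi$ is monotone with $|\phi'|\ge1$, so $\Pr[|\phi|\le s]\le2s\lambda$.

*Activity.* Let $z$ be the last vertex of a clique $C$, and condition on all the tables except that of $z$. In
$$\log p(x_C)=\log p(x_{C-z})+\log p(x_z\mid x_{C-z}),$$
only the second term is random. Let $T\subseteq C$ have three vertices.

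If $z\in T$, the $2^{k-3}$ numbers $J(T\mid x)$ involve disjoint sets of table entries, through their logits. If $z\notin T$, the $2^{k-4}$ numbers with $x_z=1$ involve disjoint sets of entries, through their logarithms. So, for $\mu\le\sigma/2$, some clique fails to be $\mu$-active with probability at most $nk^3(2\mu/\sigma)^m$. This equals $\eta/6$ for
$$\mu=\frac\sigma2\Big(\frac{\eta}{6nk^3}\Big)^{1/m}.$$

*Non-degeneracy.* In the same way, $\Pr[|J(C)|<\tau]\le2\tau/\sigma$. Next fix $v\in C$, $P\subseteq C-v$ and two configurations $x\ne x'$ of $X_P$. Put
$$\Phi=\operatorname{logit}p(X_v=1\mid x)-\operatorname{logit}p(X_v=1\mid x')=\log\frac{p(1,x)\,p(0,x')}{p(0,x)\,p(1,x')}.$$
Now let $z$ be the last vertex of $P+v$, and condition on the other tables. As $y$ ranges over the configurations of $P+v-z\subseteq\mathrm{pa}(z)$, the numbers $\vartheta(y)=p(X_z=1\mid y)$ are averages of disjoint sets of entries, with weights at least $\delta^k$. They are therefore independent, with densities at most $\delta^{-k}/\sigma$.

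Let $y$ be the restriction of the cell $(1,x)$. The only other cell involving $\vartheta(y)$ is obtained by flipping $z$. It is not $(0,x')$, which differs from $(1,x)$ in at least two coordinates. So it is either absent from $\Phi$ or in its denominator, and the observation applies to $\Phi$ as a function of $\vartheta(y)$.

The two conditional probabilities lie in $[\delta^k,1-\delta^k]$, so they differ by at least $\delta^k|\Phi|/2$. A union bound shows that $C$ fails to be $\tau$-non-degenerate with probability at most $K_0\tau$, where $K_0$ depends only on $k,\delta$ and $\sigma$. Fix $\tau$ with $K_0\tau\le\eta/24$.

*Conclusion.* Suppose $n>B$, and fix the at least $n/B$ flowers from the proof of Theorem 6. They do not depend on the tables. Call a flower bad if more than half of its cliques are degenerate. By Markov's inequality, a flower is bad with probability at most $\eta/12$, and more than half of the flowers are bad with probability at most $\eta/6$.

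Outside that event, and for accurate data, Proposition 16 gives at least $n/(2B)$ vertices at which a non-degenerate clique is listed. Step 1 misses them all with probability at most $\eta/3$. If $n\le B$, it suffices that one fixed clique be non-degenerate.

By Lemma 11, $\mathcal O(\mu^{-2}\log n)=\mathcal O(n^{2/m}\log n)$ samples are accurate except with probability $\eta/3$. The four failure probabilities sum to at most $\eta$, and Proposition 17 applies. The number of seeds does not depend on $\mu$, so the time is $\mathcal O(n^2N)$. □

*Proof of Theorem 10.* Code the states as $\pm1$ and write $\chi_T=\prod_{u\in T}x_u$. Put $h=\lfloor k/2\rfloor-1$ and $\beta=1/(4k)$. For a set $S$ of $k-1$ vertices, let $G_S$ be the MkDG with cliques $S+w$, for $w\notin S$. Define
$$p_S(x)=2^{-n}\Big(\sum_{T\subseteq S,\ |T|\le h}(\beta\chi_S)^{|T|}\chi_T\Big)\prod_{w\notin S}(1+\beta\chi_Sx_w).$$
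The first bracket lies in $[0.7,1.3]$, because $(1+\beta)^{k-1}-1<0.3$.

Since $2h<|S|$, the characters $\chi_T$ with $|T|\le h$ are orthonormal on each of the two sets $\{\chi_S=\pm1\}$. Hence $p_S$ is a probability distribution, $\chi_S$ is a uniform sign, and
$$\mathbb E[\chi_T\mid\chi_S]=(\beta\chi_S)^{|T|}\qquad(T\subseteq S,\ |T|\le h).$$
The distribution is a model on $G_S$. In an order that starts with $S$, all its conditional probabilities are at least $0.7/2.6>1/4$. Also $|J(S+w)|=2^k\operatorname{artanh}\beta\ge1/2$.

Consider a set of variables with at most $h$ members in $S$. Given $\chi_S$, they are independent, each with mean $\beta\chi_S$. Their marginal therefore does not depend on $S$. Call it the default answer.

Choose $S$ uniformly and fix the random bits of an algorithm that makes at most $Q$ queries. Run it on default answers, for at most $Q$ queries. Each query has more than $h$ members in $S$ with probability at most $2^k(q/n)^{h+1}$. If none does, the real run coincides with the default run. The output of the default run equals $G_S$ with probability at most $1/\binom n{k-1}\le1/6$. Success probability $2/3$ therefore requires $Q\,2^k(q/n)^{h+1}\ge1/2$. □

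## References

Barron, A. R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory 39, 930–945.

Bodlaender, H. L., Fomin, F. V., Lokshtanov, D., Penninkx, E., Saurabh, S., Thilikos, D. M., 2016. (Meta) kernelization. Journal of the ACM 63 (5).

Bresler, G., 2015. Efficiently learning Ising models on arbitrary graphs. In: STOC. arXiv:1411.6156.

Bresler, G., Mossel, E., Sly, A., 2013. Reconstruction of Markov random fields from samples: some observations and algorithms. SIAM Journal on Computing 42, 563–578.

Chandrasekaran, G., Klivans, A., 2025. Learning juntas under Markov random fields. In: NeurIPS. arXiv:2506.00764.

Chechetka, A., Guestrin, C., 2008. Efficient principled learning of thin junction trees. In: NIPS, pp. 273–280.

Chow, C., Liu, C., 1968. Approximating discrete probability distributions with dependence trees. IEEE Transactions on Information Theory 14, 462–467.

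Dastjerdi, F. R., Cai, L., 2026. Polynomial-time derivation of optimal k-tree topology from Markov networks. Journal of Graph Algorithms and Applications 30 (1), 253–272.

Dirac, G. A., 1961. On rigid circuit graphs. Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg 25, 71–76.

Erdős, P., Rado, R., 1960. Intersection theorems for systems of sets. Journal of the London Mathematical Society 35, 85–90.

Gaitonde, J., Moitra, A., Mossel, E., 2024. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Jones, L. K., 1992. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. Annals of Statistics 20, 608–613.

Kalai, A. T., Samorodnitsky, A., Teng, S.-H., 2009. Learning and smoothed analysis. In: FOCS.

Karger, D., Srebro, N., 2001. Learning Markov networks: maximum bounded tree-width graphs. In: SODA, pp. 392–401.

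Klivans, A., Meka, R., 2017. Learning graphical models using multiplicative weights. In: FOCS. arXiv:1706.06274.

Korhonen, T., Fomin, F. V., Parviainen, P., 2024. Structural perspective on constraint-based learning of Markov networks. In: AISTATS. arXiv:2403.08562.

Lauritzen, S. L., 1996. Graphical Models. Oxford University Press.

Lugosi, G., Truszkowski, J., Velona, V., Zwiernik, P., 2021. Learning partial correlation graphs and graphical models by covariance queries. Journal of Machine Learning Research 22.

Malvestuto, F. M., 1991. Approximating discrete probability distributions with decomposable models. IEEE Transactions on Systems, Man and Cybernetics 21, 1287–1294.

Mokhtarian, E., Akbari, S., Ghassami, A., Kiyavash, N., 2020. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

Narasimhan, M., Bilmes, J., 2004. PAC-learning bounded tree-width graphical models. In: UAI. arXiv:1207.4151.

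Pérez, A., Inza, I., Lozano, J. A., 2016. Efficient approximation of probability distributions with k-order decomposable models. International Journal of Approximate Reasoning 74, 58–87.

Srebro, N., 2003. Maximum likelihood bounded tree-width Markov networks. Artificial Intelligence 143, 123–138.

Szántai, T., Kovács, E., 2011. Discovering a junction tree behind a Markov network by a greedy algorithm. arXiv:1104.2762.
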